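# Exactly Centered Interior Point Training of Modular Neural Networks Can Take Exponential Time Under Every Barrier Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular neural networks divide their training samples among several agents. The hybrid interior point (HIP) algorithm of Szymanski, Lemmon and Bett trains them by alternating a barrier-smoothed assignment step with a least-squares step. It was reported to approach a local optimum in polynomially many iterations. This paper shows that, when the assignment step is solved exactly, no choice of barrier parameters and damping factors gives such a bound.

For each $n$ we construct a two-agent training set with $O(n)$ samples, dimension $O(n)$ and $O(n)$-bit entries. With probability at least $1-2^{-n}$ over a standard Gaussian initial network, every exactly centered run stays at distance at least $1/4$ from every local optimum for $2^n$ iterations. The barrier parameter may rise or fall by any amount and may be chosen with full knowledge of the data. Some schedule does approach a local optimum within $2^{9n}$ iterations.

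The lower bound also covers annealed EM with equal mixing weights, and inexact centering when the barrier parameter is above a threshold. For 2-means from a particular symmetric start, it extends to all odd monotone assignment rules. The constants hidden in $O(n)$ are very large.

**Keywords:** modular neural networks, interior point methods, deterministic annealing, alternating minimization, lower bounds

## 1 Introduction

A modular network, or mixture of experts [7], approximates a function by letting different agents serve different inputs. Training has to assign the samples to the agents and fit each agent to its samples. Either task is easy once the other is settled, so most algorithms alternate between them.

The HIP algorithm [8] [14] softens the assignments with a logarithmic barrier, which it gradually removes. Deterministic annealing [10] and annealed expectation-maximization (EM) [15] do the same with an entropy term. For $M$ agents and $N$ samples, Theorem 11 of [14] states, under scaling hypotheses, that HIP comes within $\epsilon$ of a local optimum in $O(\sqrt{MN}\log(\sqrt{MN}/\epsilon))$ iterations. The experiments there suggest that a faster barrier schedule does better still. This raises the question of what the best schedule can achieve.

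Earlier lower bounds do not answer it. Lloyd's hard-assignment method can take superpolynomial time from a random start [2] and exponential time in the plane [16], and it can simulate polynomial-space computations [11]. Single-sample reassignment is PLS-complete with two clusters [9]. Gradient descent [3] and EM [4] can be exponentially slow near saddle points. None of these results lets the algorithm steer a temperature. The central path bound of [1] concerns linear programs with exponentially long coefficients. Bounds for wide classes of schedules are known for simulated annealing [12], which is a different, stochastic process.

The main contribution of this paper is a single training set that is exponentially slow for all schedules at once, from most initial networks of bounded size. The schedule may be adaptive, and it may lower the barrier parameter as well as raise it. We know of no earlier bound of this kind for barrier training or deterministic annealing. A second contribution shows, in a symmetric setting, that changing the assignment rule does not help either.

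The construction is a counter in which each level makes the next one run twice. That idea is Vattani's [16], and counters with geometrically scaled weights are classical for symmetric networks [5] [13]. The new ingredient is a *guard*, a group of light samples that keeps a level from advancing early at any value of the barrier parameter.

Section 2 defines the problem and the algorithms. Section 3 builds the training set, and section 4 states the results. Section 5 applies them to random starts and to the published algorithm. Section 6 discusses their limits. Proofs are in appendix A.

## 2 Modular Neural Networks and HIP Training

The training set consists of samples $(z_j,y_j)\in\mathbb R^R\times\mathbb R$, $j=1,\dots,N$. There are two agents, with parameters $\theta_m=(\phi_m,\omega_m)\in\mathbb R^{2R}$, and we write $\Theta=(\theta_1,\theta_2)$. The loss of agent $m$ on sample $j$ is

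$$d_m(j)=(y_j-\phi_m^Tz_j)^2+\|z_j-\omega_m\|^2 .$$

**Problem 1 ([14])** *Minimize $\frac1N\sum_{j,m}Q(m|j)\,d_m(j)$ over $Q$ and $\Theta$, subject to $Q\ge0$ and $Q(1|j)+Q(2|j)=1$ for all $j$.*

A *local optimum* is a local minimizer $(Q^*,\Theta^*)$ of this problem. For fixed $Q$, the best parameters $\Theta^*(Q)$ are found by weighted least squares. Given a barrier parameter $\alpha>0$, put

$$g_j=d_2(j)-d_1(j),\qquad t_j=\frac{\alpha g_j}{2N},\qquad s_j=Q(1|j)-Q(2|j).$$

We call $g_j$ the *gap* of sample $j$.

An *exact step* minimizes $\alpha$ times the objective, plus either $-\sum\log Q(m|j)$ or $\sum Q(m|j)\log Q(m|j)$, with $\Theta$ fixed. The result is $s_j=\sigma(t_j)$, where respectively

$$\sigma(t)=\frac{t}{1+\sqrt{1+t^2}}\qquad\text{or}\qquad\sigma(t)=\tanh t. \tag{1}$$

The first choice gives the central point of HIP. The second gives the expectation step of annealed EM with equal mixing weights.

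A *loose step* returns any feasible $Q>0$ for which there are numbers $\pi_{mj}$ with

$$\pi_{2j}-\pi_{1j}=2t_j,\qquad \tfrac12\le Q(m|j)\,\pi_{mj}\le\tfrac32 . \tag{2}$$

The proximity measure of [14] is the least Euclidean norm of $(Q(m|j)\pi_{mj}-1)_{m,j}$ subject to the equations in (2). Every interior point that meets the proximity condition $\delta\le1/2$ of [14] is therefore a loose step.

**Algorithm 2.1 (Barrier training with a free schedule)**

Start from $\Theta^{(0)}$. For $k=1,2,\dots$:

1. Choose any $\alpha^{(k)}>0$ and any $\gamma^{(k)}\in[0,1]$.
2. *Linear update:* obtain $Q^{(k)}$ from $\Theta^{(k-1)}$ by an exact or a loose step.
3. *Quadratic update:* set $\Theta^{(k)}=(1-\gamma^{(k)})\Theta^{(k-1)}+\gamma^{(k)}\Theta^*(Q^{(k)})$.

All choices may depend arbitrarily on the data and on the run so far.

## 3 The Hard Training Set

A barrier splits a sample almost evenly between the agents whenever its scaled gap $t_j$ is small. In a counter built from samples, a switch that should be off is then half on, and it may release the next switch early.

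The guard is designed to prevent this. Each of its samples has a smaller gap, in absolute value, than any switch on its level that is being held off. It is therefore at least as undecided as those switches, up to a constant factor. Together, its samples inhibit the level in proportion to that indecision.

### 3.1 A Guarded Counter

The counter has $9n$ *units* $a=(i,l)$, with level $i=1,\dots,n$ and position $l=0,\dots,8$. Unit $(i,0)$ is a *guard*, and the others are *latches*. A state is a vector $p\in[0,1]^{9n}$. Set

$$K=2^{20},\qquad w_{i,l}=K^{9i+8-l},\qquad \varepsilon_i=K^{9i-9}.$$

Each unit has an affine *drive*:

$$
\begin{aligned}
D_{i,l}&=10(p_{i,l-1}-1)-240(1-p_{i,0}) && (l=1,3,5,7),\\
D_{i,l}&=10(p_{i,l-1}-\tfrac12)-240(1-p_{i,0}) && (l=2,4,6,8),\\
D_{i,0}&=10(p_{i+1,2}-p_{i+1,4}+p_{i+1,6}-\tfrac12) && (i<n),\\
D_{n,0}&=5 .
\end{aligned}
$$

Each odd latch also receives a *signal*. On level 1 every signal equals $1/2$. For $i>1$,

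$$S_{i,1}=S_{i,5}=\tfrac12-p_{i-1,0},\qquad S_{i,3}=S_{i,7}=p_{i-1,8}-20(1-p_{i-1,0})-\tfrac12 .$$

Thus latches 1 and 5 wait for the level below to be reset, and latches 3 and 7 wait for it to finish. Latches 2, 4 and 6 turn its guard on, off and on again. Latch 8 reports completion.

The *field* is $h=\nabla\Phi$, where

$$\Phi(p)=\sum_a w_a\left(\tfrac12p_a^2+p_aD_a\right)+\sum_i\sum_{l\text{ odd}}\varepsilon_i\,p_{i,l}\,S_{i,l}. \tag{3}$$

Latch $(i,l)$ is *quiet* if $p_{i,l}\le20(1-p_{i,0})$, and *excited* if $h_{i,l}(p)>-\varepsilon_i/4$. A sequence of states is *legal* if every latch that is quiet and not excited at one time is quiet at the next.

### 3.2 The Samples

The Hessian $W$ of $\Phi$ has $O(n)$ nonzero entries. They satisfy $W_{aa}=w_a$ and $|W_{ab}|\le250\min(w_a,w_b)$ for $a\ne b$. The weights are distinct powers of $K$. Hence the rational matrix with entries $W_{ab}/\sqrt{w_aw_b}$ has unit diagonal and absolute off-diagonal row sums at most $500/1023$.

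That matrix is therefore a nonnegative rational combination of $O(n)$ outer squares of vectors $\mathbf e_a$ and $\mathbf e_a\pm\mathbf e_b$. By Lagrange's four-square theorem, $W/2=U^TU$ for a rational matrix $U$ with $O(n)$ rows and $O(n)$-bit entries. Let $u_a\in\mathbb Q^R$ be the columns of $U$ stacked on $-U$. Then $u_a^Tu_b=W_{ab}$ and $u_a^T\mathbf 1=0$, so

$$h_a(p)=b_a+u_a^Tv(p),\qquad\text{where}\quad b_a=h_a(\tfrac12\mathbf 1),\quad v(p)=\sum_a(p_a-\tfrac12)u_a. \tag{4}$$

Fix an integer $B\ge2$, and let $C$ be a sufficiently large absolute integer constant. Put

$$\eta=(2^nB)^{-C},\qquad Y=\eta^{-3}.$$

Let $Z$ be the invertible matrix with columns $\mathbf e_1,\ \mathbf e_1+\eta^2\mathbf e_2,\ \dots,\ \mathbf e_1+\eta^2\mathbf e_R$. Let $L_a=1$ for a latch and $L_a=K^{18}$ for a guard.

The training set $\mathcal T(n,B)$ consists of samples $(z_j,y_j)=(Zc_j,\,Y\upsilon_j)$ of two kinds.

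- For each $r=1,\dots,R$ there are two *anchors* $(r,\pm)$, with $c_j=\mathbf e_r$ and $\upsilon_j=\pm1$.
- For each unit $a$ there are $L_a$ *counter samples*, with $c_j=(\eta u_a+\eta^2b_a\mathbf 1/R)/L_a$ and $\upsilon_j=1$.

Both $N$ and $R$ are $\Theta(n)$ and do not depend on $B$. Every entry has $O(n+\log B)$ bits, and every input has norm at most 2.

An initial network is *$B$-regular* if

$$\|\Theta\|\le B\qquad\text{and}\qquad|\mathbf e_1^T(\phi_1-\phi_2)|>\|\theta_1-\theta_2\|/B .$$

## 4 Theoretical results

### 4.1 Counter properties

The first lemma says that legality alone makes the counter slow.

**Lemma 1 (Appendix A)** *In a legal sequence, suppose that all latches of level $i$ are quiet at time $k_0$ and that latch $(i,8)$ is excited at time $k\ge k_0$. Then $k-k_0\ge2^i$.*

The second says that the counter cannot come to rest before it finishes.

**Lemma 2 (Appendix A)** *If $p\in\{0,1\}^{9n}$ or $p=\frac12\mathbf 1$, then $|h_a(p)|\ge1/2$ for all $a$. If $p\in\{0,1\}^{9n}$ and $p_{n,8}=0$, then $(p_a-\frac12)h_a(p)<0$ for some $a$.*

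### 4.2 Iteration bounds

The training algorithm turns out to trace a legal sequence whatever its schedule. This gives the main result.

**Theorem 3 (Appendix A)** *Run Algorithm 2.1 on $\mathcal T(n,B)$ from a $B$-regular network. Suppose that every linear update is either an exact step or a loose step with $\max_j|t_j|\ge\eta^{-3/2}$. Then every local optimum $(Q^*,\Theta^*)$ of Problem 1 satisfies*

$$\|Q^{(k)}-Q^*\|_\infty\ge\tfrac14\qquad\text{for all }1\le k\le2^n .$$

Exact steps carry no restriction on $\alpha$. The threshold for loose steps is reached by the anchors while the scaled gaps of all counter samples are still close to zero. It is imposed because, for $\alpha$ near zero, condition (2) admits a small multiple of any vector $(s_j)$, including that of a local optimum.

The delay is not a permanent trap.

**Theorem 4 (Appendix A)** *For every $B$-regular start and every $\epsilon>0$, some run on $\mathcal T(n,B)$ with exact steps comes within $\epsilon$ of a local optimum in at most $2^{9n}$ iterations.*

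For $\epsilon<1/4$, the best exactly centered schedule on these instances therefore takes $2^{\Theta(N)}$ iterations.

### 4.3 Other assignment rules

Deleting the regression term from $d_m(j)$ turns Problem 1 into 2-means. From a symmetric start, the shape of the assignment rule then makes no difference.

**Theorem 5 (Appendix A)** *For each $n$ there is a centrally symmetric 2-means instance, with $O(n)$ points, dimension $O(n)$ and $O(n)$-bit entries, that has the following property. Start with $\omega_1=-\omega_2\ne0$ on the first coordinate axis. In iteration $k$, set $s_j=\sigma_k(g_j)$ for any odd nondecreasing function $\sigma_k:\mathbb R\to[-1,1]$, and use any damping factor in $[0,1]$. Then $\|Q^{(k)}-Q^*\|_\infty\ge1/4$ for every local optimum and all $1\le k\le2^n$.*

## 5 Examples

### 5.1 Random initial networks

**Corollary 6 (Appendix A)** *Let $B=2^{n+2}R$, and draw the coordinates of $\Theta^{(0)}$ independently from $\mathcal N(0,\tau^2)$ with $0<\tau\le1$. With probability at least $1-2^{-n}$, the conclusion of Theorem 3 holds simultaneously for all runs from $\Theta^{(0)}$ whose steps meet its hypothesis.*

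By a union bound, polynomially many such restarts are all slow, except with exponentially small probability.

### 5.2 The published HIP algorithm

Algorithm 3.2 of [14] increases $\alpha$ geometrically and ends its inner loop at proximity at most $0.2401$. The next statement covers its small-step and large-step versions.

**Corollary 7 (Appendix A)** *Run that algorithm on $\mathcal T(n,B)$ from a $B$-regular network with $\alpha^{(0)}|\mathbf e_1^T(\phi_1^{(0)}-\phi_2^{(0)})|\ge1/B$. As long as its inner loops end at positive feasible points, its first $2^n$ iterates are at distance at least $1/4$ from every local optimum.*

So the algorithm has no general iteration bound that is polynomial in the input length and $\log(1/\epsilon)$.

The analysis in [14] uses the inequality $\|P_{AX}X\|\le\Delta$. Here $X=\operatorname{diag}(Q)$, the matrix $P_{AX}$ projects onto the scaled feasible directions, and $\Delta$ is the duality gap. This inequality fails when a sample has equal losses. Its central weights are then $(\frac12,\frac12)$, so $\|P_{AX}X\|\ge1/2$, while $\Delta\to0$ as $\alpha\to\infty$.

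## 6 Discussion

Removing a barrier gradually solves a linear program in polynomial time. This paper has shown that the guarantee does not survive when the costs are refitted by least squares along the way. With two agents and exact centering, the best schedule can need $2^{\Theta(N)}$ iterations.

The result is a worst-case asymptotic statement. Each guard has $2^{360}$ samples, a constant that we have not tried to reduce. The data are ill conditioned, and the labels are exponentially larger than the initial parameters. The bound concerns distance to a local optimum, as in [14], so it is compatible with bounds polynomial in $1/\epsilon$ for approximate stationarity [6].

Theorem 3 does not cover loose steps below its threshold, learned mixing weights, or over-relaxation with $\gamma>1$. We leave these cases open.

## A Appendix

### A.1 Counter proofs

Fix a level $i$, and write $p_l=p_{i,l}$. Differentiating (3) gives

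$$h_{i,l}=w_{i,l}\left[p_l+\tfrac{10}{K}p_{l+1}+10(p_{l-1}-1)-240(1-p_0)\right]+\varepsilon_iS_{i,l}\qquad(l\text{ odd}), \tag{5}$$

$$h_{i,l}=w_{i,l}\left[10(p_{l-1}-\tfrac12)-240(1-p_0)+\zeta_l\right]\qquad(l=2,4,6,8), \tag{6}$$

$$h_{i,0}=w_{i,0}\left[p_0+D_{i,0}+\zeta_0\right]. \tag{7}$$

For $l=2,4,6$, the remainder $\zeta_l$ is within $20/K$ of $p_l$. Also $\zeta_8=p_8+p_{i+1,3}+p_{i+1,7}$, with the last two terms absent if $i=n$. Thus $|\zeta_l|\le3$ in (6). In (7), $|\zeta_0|\le(8\cdot250+42)/K<1/4$.

All signals lie in $[-21,\frac12]$. Since $|D_{i,0}|\le15$ and $w_{i,0}=K^{17}\varepsilon_i$,

$$|h_{i,0}|/L_{i,0}\le17\varepsilon_i/K\le\varepsilon_i/8. \tag{8}$$

**Proof of Lemma 1:** We use two facts.

(a) *If $l\ge2$ and latches $l-1,\dots,8$ are quiet, then latch $l$ is not excited.* For even $l$, (6) gives $h_{i,l}\le-2w_{i,l}$. For odd $l$, quietness gives $p_l+p_{l+1}+10p_{l-1}\le240(1-p_0)$. Then (5) gives $h_{i,l}\le-10w_{i,l}+\varepsilon_i/2$.

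(b) *If $l$ is odd, latches $l$ and $l+1$ are quiet, and latch $l$ is excited, then $S_{i,l}>-1/4$.* This holds because the bracket in (5) is at most zero.

Let $k_l$ be the first time from $k_0$ on at which latch $l$ is excited, or $\infty$ if there is none. By legality, that latch is quiet at all times in $[k_0,k_l]$. We know that $k_8\le k$.

Suppose $l\ge2$ and $k_l<\dots<k_8$. Latches $l,\dots,8$ are quiet at time $k_l$, so by (a) latch $l-1$ is not. Hence $k_{l-1}<k_l$. It follows that

$$k_0\le k_1<k_2<\dots<k_8\le k,$$

which proves the case $i=1$.

For $i>1$, apply (b) at the times $k_1,k_3,k_5,k_7$. At times $k_1$ and $k_5$ we get $p_{i-1,0}<3/4$, so all latches of level $i-1$ are quiet. At times $k_3$ and $k_7$, latch $(i-1,8)$ is not quiet. It was therefore excited at some time in $[k_1,k_3)$ and again in $[k_5,k_7)$. By induction, each of these disjoint intervals has length at least $2^{i-1}$. □

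**Proof of Lemma 2:** At $\frac12\mathbf 1$, every guard has field at least $w_a/4$, and every latch has field at most $-w_a$. At a vertex of the cube, (5)–(7) give the following cases.

- A guard has $|D_a|\ge5$. Its field has the sign of $D_a$ and magnitude at least $w_a$.
- A latch with $p_0=0$ or $p_{l-1}=0$ has field at most $-w_a$.
- An even latch with $p_0=p_{l-1}=1$ has field at least $2w_a$.
- An odd latch with $p_0=p_{l-1}=1$ and $p_l+p_{l+1}\ge1$ has field at least $10w_a/K-21\varepsilon_i\ge1$.
- Any other odd latch has field $\varepsilon_iS_{i,l}$, and $S_{i,l}$ is half an odd integer.

This proves the first assertion.

For the second, suppose that $(p_a-\frac12)h_a>0$ for all $a$. We show by induction on $i$ that a level whose guard equals 1 consists entirely of ones. By the second case, its ones form an initial segment. If there is a first zero, its position $l$ is odd by the third case, and its field is $\varepsilon_iS_{i,l}$.

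This signal equals $1/2$. For $i=1$, that is its definition. If $i>1$ and $l\in\{1,5\}$, then $D_{i-1,0}=-5$, so $p_{i-1,0}=0$. If $i>1$ and $l\in\{3,7\}$, then $D_{i-1,0}=5$, so $p_{i-1,0}=1$, and $p_{i-1,8}=1$ by induction. In each case a zero has a positive field, which is a contradiction.

Since $D_{n,0}=5$, the top guard equals 1. Hence $p_{n,8}=1$. □

### A.2 Single iteration proofs

**Lemma 8** *Every exact or loose step has the following properties.*

(a) *If $Q(m|j)>3/4$, then agent $m$ has strictly smaller loss on sample $j$.*

(b) *If $g_j<-|g_{j'}|$, then $Q(1|j)\le20\,Q(2|j')$.*

*In a loose step, moreover, the agent with the larger loss has weight at most $3/(1+4|t_j|)$.*

**Proof:** For an exact step, both properties follow because $\sigma$ is odd and increasing.

In a loose step, every $\pi_{mj}$ is at least $1/2$. One of the two weights is at least $1/2$, so $\min_m\pi_{mj}\le3$. An agent whose loss is at least that of the other has the larger value of $\pi_{mj}$, and this value lies in $[\frac12+2|t_j|,\,3+2|t_j|]$.

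By (2), that agent's weight is at most three times the other's, which gives (a). It is also at most $3/(1+4|t_j|)$, while both weights are at least $1/(6+4|t_j|)$. These bounds give (b), because $3/(1+4t)\le18/(6+4t)$ for $t\ge0$. □

**Lemma 9** *If no input equals the mean $\bar z$ of all inputs, then $Q^*$ is $\{0,1\}$-valued at every local optimum.*

**Proof:** If $0<Q^*(1|j)<1$, then $g_j=0$. A small change of this sample's weights preserves the objective and so gives another local optimum. The equations $\sum_{j'}Q(m|j')(z_{j'}-\omega_m)=0$ hold before and after the change. Hence $\omega_1=\omega_2=z_j$. Adding the equations for the two agents gives $z_j=\bar z$. □

From here on, $O^*(x)$ denotes a quantity of norm at most $(2^nB)^{C_0}x$, for an absolute constant $C_0$ independent of $C$ and of the run. Taking $C$ large makes every term $O^*(\eta^{1/4})$ below smaller than any prescribed absolute constant.

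Lemma 9 applies to $\mathcal T(n,B)$. Every coordinate of the mean of the $c_j$ is $2/N+O^*(\eta)$. Each $c_j$, however, has a zero coordinate or is $O^*(\eta)$.

Put

$$x=\frac{Z^T(\phi_1-\phi_2)}{2Y},\qquad \mu=\frac{Z^T(\phi_1+\phi_2)}{2Y},\qquad \chi=\sum_j\upsilon_jc_j=O^*(\eta).$$

We say that $\Theta$ *encodes* $p\in[0,1]^{9n}$ with *amplitude* $\rho\in(0,1]$ and *error* $\xi$ if

$$x=\rho(\mathbf 1+\psi),\quad\text{where }\psi=\eta v(p)+\xi, \tag{9}$$

$$\|\mu\|_\infty\le\|\chi\|_\infty+\eta,\qquad\|\omega_1\|,\|\omega_2\|\le B,\qquad\|\omega_1-\omega_2\|\le2BY\rho. \tag{10}$$

The amplitude may become arbitrarily small when $\alpha$ is small. The estimates below are therefore relative to it.

**Lemma 10** *Let $\Theta$ encode $p$ with $\|\xi\|\le\eta^{5/4}$. Then*

$$\frac{g_j}{4Y^2\rho}=\begin{cases}\pm(1+\psi_r\mp\mu_r)+O^*(\eta^2)&\text{for anchor }(r,\pm),\\[2pt] \eta^2\left(h_a(p)/L_a+O^*(\eta^{1/4})\right)&\text{for a sample of unit }a.\end{cases} \tag{11}$$

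*For each step allowed in Theorem 3, there are $\rho'\in(0,1]$ and $\lambda\in[0,1]$, with $\rho'\lambda\le1/2$, such that*

$$s_{r,\pm}=\pm\rho'\left(1+\lambda(\psi_r\mp\mu_r)+O^*(\eta^{3/2})\right), \tag{12}$$

$$s_j=\rho'\left((1-\lambda)s_j+O^*(\eta^2)\right)\quad\text{for counter samples}. \tag{13}$$

**Proof:** Expanding the losses gives

$$g_j=4Y^2(c_j^Tx)(\upsilon_j-c_j^T\mu)+(2z_j-\omega_1-\omega_2)^T(\omega_1-\omega_2).$$

By (10), the last term is $O^*(Y^2\rho\eta^3)$. Since $\psi$ and $\mu$ are $O^*(\eta)$, the anchor case of (11) follows. For a sample of unit $a$, (4) and $u_a\perp\mathbf 1$ give $c_j^T(\mathbf 1+\eta v(p))=\eta^2h_a(p)/L_a$. Also $c_j^T\xi=O^*(\eta^{9/4})$ and $c_j^T\mu=O^*(\eta^2)$. This proves (11).

Let $t=2\alpha Y^2\rho/N$, so that $t_j$ is $t$ times the quantity in (11).

For a loose step, take $\rho'=1$ and $\lambda=0$. By (11) and the threshold, every anchor has $|t_j|\ge\eta^{-3/2}/2$. Lemma 8 gives (12), and (13) is trivial.

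For an exact step, take $\rho'=\sigma(t)$ and $\lambda=t\sigma'(t)/\sigma(t)$. For $t>0$, both functions in (1) satisfy

$$\frac{t}{2+t}\le\sigma(t)\le\min(t,1),\qquad 0\le t\sigma'(t)\le\min\left(\sigma(t),\frac{t}{1+t^2}\right),\qquad t^2|\sigma''(t)|\le2\sigma(t).$$

For the first function, use $\sigma'=1/(J+J^2)$ with $J=\sqrt{1+t^2}$. For the second, use concavity and $\cosh^2t\ge1+t^2$.

These inequalities give the stated ranges of $\rho'$, $\lambda$ and $\rho'\lambda$. They also show that $\sigma(t)/t$ is nonincreasing. Taylor's theorem then gives, uniformly in $t$,

$$|\sigma(t(1+\nu))-\rho'(1+\lambda\nu)|\le6\rho'\nu^2\qquad(|\nu|\le\tfrac12).$$

This proves (12). For a counter sample, $|s_j|\le|t_j|=O^*(\eta^2t)$. Hence

$$\frac{|s_j|}{\rho'}(1-\rho'+\rho'\lambda)\le O^*(\eta^2)\,(2+t)\left(\frac2{2+t}+\frac t{1+t^2}\right)=O^*(\eta^2),$$

which is (13). □

For an assignment $Q$, let $q_a$ be the mean of $Q(1|j)$ over the samples of unit $a$.

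**Lemma 11** *Let $\Theta$ encode $p$ with $\|\xi\|\le\eta^{5/4}$. Let $Q$ satisfy (12) and (13), with $\rho'$ and $\lambda$ in the ranges given in Lemma 10. Then $\Theta^*(Q)$ is unique. It encodes $\lambda p+(1-\lambda)q$ with amplitude $\rho'$ and error $\lambda\xi+O^*(\eta^{3/2})$.*

**Proof:** Put

$$H=\sum_jc_jc_j^T,\qquad E=\sum_js_jc_jc_j^T,\qquad f=\sum_js_j\upsilon_jc_j.$$

The normal equations of the two agents are $(H\pm E)(\mu^*\pm x^*)=\chi\pm f$. Equivalently,

$$H\mu^*+Ex^*=\chi,\qquad Hx^*+E\mu^*=f. \tag{14}$$

Over the counter samples, $\sum_js_jc_j=2\eta v(q)+O^*(\eta^2)$, and (13) gives $|s_j|\le2\rho'$. Substituting (12) and (13) therefore yields

$$
\begin{aligned}
H&=2I+O^*(\eta^2),\\
E&=-2\rho'\lambda\operatorname{diag}(\mu)+O^*(\rho'\eta^{3/2}),\\
f&=2\rho'\left(\mathbf 1+\lambda\psi+(1-\lambda)\eta v(q)+O^*(\eta^{3/2})\right).
\end{aligned}
$$

In particular $E=O^*(\rho'\eta)$. So $H\pm E$ are invertible, and $x^*$ and $\mu^*$ are $O^*(1)$. The first equation in (14) now gives $\mu^*=O^*(\eta)$. The second gives $x^*=f/2+O^*(\rho'\eta^2)$. Since $v$ is affine, this is the required form (9).

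Returning to the first equation, we find

$$\mu^*=\chi/2+\rho'^2\lambda\mu+O^*(\eta^{3/2}).$$

Because $\rho'^2\lambda\le1/2$, this implies $\|\mu^*\|_\infty\le\|\chi\|_\infty+\eta$.

Finally, (12) shows that each anchor pair gives each agent a total weight of at least $1/2$. Thus

$$\omega_m^*-\bar z=\pm\frac{\sum_js_j(z_j-\bar z)}{2\sum_jQ(m|j)}=O^*(\rho').$$

Also $\|\omega_m^*\|\le2$, as it is an average of inputs. This proves (10). □

### A.3 Iteration bound proofs

**Proof of Theorem 3:** Exchange the agents if necessary so that $\rho=\mathbf e_1^T(\phi_1-\phi_2)/(2Y)$ is positive at the start. By regularity and the form of $Z$, the initial network encodes $p^{(0)}=\frac12\mathbf 1$ with amplitude $\rho$ and $\|\xi\|\le B\eta^2$.

*The iterates encode states.* Suppose $\Theta^{(k-1)}$ encodes $p^{(k-1)}$ with $\|\xi\|\le\eta^{5/4}$, and apply Lemmas 10 and 11. After damping, (9) and (10) hold with amplitude $(1-\gamma)\rho+\gamma\rho'$. The new state $p^{(k)}$ is a convex combination of $p^{(k-1)}$ and $q$. The new error is a convex combination of $\xi$ and $\lambda\xi+O^*(\eta^{3/2})$.

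The error thus grows by at most $O^*(\eta^{3/2})$ per iteration. Through iteration $2^n$ it is at most

$$B\eta^2+2^nO^*(\eta^{3/2})\le\eta^{5/4},$$

so the induction continues that far.

*The sequence is legal.* Suppose latch $(i,l)$ is not excited in $p^{(k-1)}$. By (8), (11) and $\varepsilon_i\ge1$, its sample $j$ satisfies $g_j<-|g_{j'}|$ for every sample $j'$ of guard $(i,0)$. Averaging Lemma 8(b) over these samples gives

$$q_{i,l}\le20(1-q_{i,0}).$$

The latch is therefore quiet in $q$. Quietness is a linear inequality, so if the latch is quiet in $p^{(k-1)}$, it is quiet in $p^{(k)}$.

All latches are quiet in $p^{(0)}$. By Lemma 1, latch $(n,8)$ is not excited before time $2^n$.

*No local optimum is near.* Suppose $\|Q^{(k)}-Q^*\|_\infty<1/4$ for some $1\le k\le2^n$. By Lemmas 9 and 8(a), $Q^*$ gives each sample wholly to the agent that is strictly better at $\Theta^{(k-1)}$. Identical samples therefore stay together. By (11), the anchors are divided according to their labels, and the sample of latch $(n,8)$ goes to agent 2.

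So $Q^*$ defines a vertex $q$ with $q_{n,8}=0$, and it satisfies (12) and (13) with $\rho'=1$ and $\lambda=0$. The objective is convex in $\Theta$, so $\Theta^*=\Theta^*(Q^*)$. By Lemma 11, $\Theta^*$ encodes $q$ with error $O^*(\eta^{3/2})$.

Lemma 2 and (11) now give a sample that $Q^*$ assigns to the strictly worse agent at $\Theta^*$. Moving a little of its weight lowers the objective. This contradicts local optimality. □

**Proof of Theorem 4:** First take $\gamma=1$, and give each sample wholly to its better agent. By Lemma 2, (11), and Lemma 11 with $\lambda=0$, no gap is ever zero. Each iterate after the start encodes a vertex with error $O^*(\eta^{3/2})$, and that vertex determines the assignment.

The objective strictly decreases whenever the assignment changes. A fixed pair $(Q^*,\Theta^*)$ is therefore reached within $2^{9n}$ iterations. Its gaps are nonzero, so $Q^*$ is optimal for every $\Theta$ near $\Theta^*$. Since $\Theta^*$ is optimal for $Q^*$, the pair is a local optimum.

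As $\alpha\to\infty$, the exact step tends to the hard assignment uniformly near each of these finitely many iterates. The map $\Theta^*(\cdot)$ is continuous at the corresponding assignments. A sufficiently large constant $\alpha$ therefore follows this run to within $\epsilon$. □

**Proof of Theorem 5:** Take $B=2$, and prepend a coordinate with basis vector $\mathbf e_0$. The points are two copies of each of $\pm\mathbf e_0$ and, for each unit $a$, $L_a$ copies of each of $\pm z_a$, where

$$z_a=(\eta u_a+\eta^2b_a\mathbf e_0)/L_a.$$

Odd rules preserve $\omega_1=-\omega_2$. They give $g_j=4z_j^T\omega_1$ and $\omega_1^*=\frac1N\sum_js_jz_j$. We maintain the form

$$\omega_1=\rho\left((1+\xi)\mathbf e_0+\eta v(p)\right),\qquad\rho\ge0,\quad|\xi|\le\eta^2\sum_a|b_a|.$$

After exchanging the agents if necessary, it holds initially with $p=\frac12\mathbf 1$. If $\rho$ ever vanishes, all later weights equal $1/2$, and Lemma 9 gives the claim for those iterations.

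Otherwise, $\mathbf e_0$ has gap $4\rho(1+\xi)$, and $z_a$ has gap $4\rho\eta^2(h_a(p)+b_a\xi)/L_a$. Let $s_0$ and $s_a$ be the values of $\sigma_k$ at these gaps. Then $|s_a|\le s_0$. Put $q_a=\frac12+s_a/(2s_0)$, or $q_a=\frac12$ if $s_0=0$. We obtain

$$\omega_1^*=\frac{4s_0}{N}\left(\Big(1+\eta^2\sum_a(q_a-\tfrac12)b_a\Big)\mathbf e_0+\eta v(q)\right).$$

The form is thus preserved, and the new state is a convex combination of $p$ and $q$.

If latch $(i,l)$ is not excited, then (8) gives $s_{i,l}\le-|s_{i,0}|$. Hence $q_{i,l}\le1-q_{i,0}$, and the sequence is legal.

By Lemma 9, a local optimum at distance less than $1/4$ from $Q^{(k)}$ has the assignment that $\sigma_k=\operatorname{sign}$ would produce. For $k\le2^n$, Lemma 1 shows that its vertex has $q_{n,8}=0$. The formula for $\omega_1^*$ and Lemma 2 then give a point assigned to the strictly worse center, which is a contradiction. □

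**Proof of Corollary 6:** Markov's inequality gives $\Pr(\|\Theta^{(0)}\|>B)\le4R/B^2$.

After scaling, $\theta_1-\theta_2$ is a standard Gaussian vector $(G_1,G')\in\mathbb R^{2R}$. The second regularity condition fails only if $|G_1|\le\|G'\|/\sqrt{B^2-1}$. This event has probability at most

$$\sqrt{2/\pi}\;\mathbb E\|G'\|/\sqrt{B^2-1}\le\sqrt{2R}/B .$$

The two probabilities sum to at most $4R/B=2^{-n}$. □

**Proof of Corollary 7:** Each inner loop returns a loose step, so it suffices to check the threshold by induction. Loose steps above the threshold have $\rho'=1$, so the amplitude never falls below its initial value. By (11) and the increase of $\alpha$,

$$\max_j|t_j|\ge\frac{\alpha Y^2\rho}{N}\ge\frac{Y}{2NB}\ge\eta^{-3/2}.$$

Theorem 3 therefore applies. □
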